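\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}

\title{The Computation Rate of All-Reduce to Within a Factor of $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In All-Reduce, $K$ nodes joined by noiseless directed links hold independent uniform inputs over a finite field, and every node must recover their sum with no error. Zhou and Sun bounded the maximum computation rate $R^*$ from above by a cut-set bound and from below by the rate $\Rl$ of the best packing of Reduce-and-Broadcast trees. These bounds can differ by a factor arbitrarily close to $2$. We prove that $R^*\le\frac32\Rl$ for every choice of link bandwidths. The bound holds for all schemes, including nonlinear and interactive ones that code across sum instances. We also construct networks with $R^*>1.429\,\Rl$. The worst-case gain of coding over tree packing therefore lies between $1.429$ and $1.5$.
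\end{abstract}

\section{Introduction}

Distributed training repeatedly adds up vectors held by different processors and returns the sum to all of them. This operation, All-Reduce, is usually implemented by cutting the vectors into slices, summing each slice along a tree, and distributing the result along a tree \cite{PY,Blink}. A network code can do much more, since it may mix slices, use feedback and send nonlinear functions of the data. This paper asks how much rate that freedom can add.

We use the model of Zhou and Sun \cite{ZS}, in which each ordered pair of nodes has a link of arbitrary bandwidth. They proved $\Rl\le R^*\le\Ru$, where $\Rl$ is the value of a tree packing linear program and $\Ru$ is the cut-set bound, and they asked whether either bound can be improved. Edmonds' branching theorem \cite{Ed73}, applied to two halves of the bandwidth, gives $\Ru\le2\Rl$. The cut-set bound cannot give a smaller universal constant, because $\Ru/\Rl=2-2/K$ on uniform complete networks \cite{ZS}. For links with equal bandwidth in both directions, Ballan and Cohen \cite{BC} show that trees are optimal among schedules that process slices separately, and Yang \cite{Yang} studies such schedules with several types of switches. Sun \cite{Sun} determines the total communication needed for secure All-Reduce. We know of no earlier bound $R^*\le\gamma\Rl$ with a constant $\gamma<2$ that holds for all directed networks and all codes.

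Our first result is such a bound, with $\gamma=3/2$ (Theorem \ref{thm:upper}). The dual of the linear program consists of two laminar families of cuts, one for Reduce and one for Broadcast \cite{Ed67,Fu}. Applying the cut-set bound to each cut separately pays twice for every link. We show that Reduce and Broadcast information compete for the same bandwidth to such an extent that paying one and a half times suffices. We make the two families disjoint level by level, an idea related to the uncrossing of in-solid and out-solid sets \cite{BBF}. The entropy inequalities rest on the rectangle property of communication protocols \cite{KN} and on the correlation between the final views of the nodes; both tools are also used for sums in \cite{Sun}. Nonlinear codes for sums cannot in general be reversed \cite{RD}, and our proof treats the two families by different arguments.

Our second result shows that the constant cannot be lowered much (Theorem \ref{thm:lower}). We construct networks on which a linear scheme beats $\Rl$ by a factor whose lower limit is at least $416/291>1.429$. The basic step is the familiar one of sending the sum of two symbols to two receivers that can each cancel one of them \cite{ACLY}. We arrange these steps in grids, in the spirit of the $\sqrt2$ integrality gap instances for Linear 3-Cut \cite{BCKM}, and pass $\sqrt2$ by overlapping grids of two sizes. We do not determine the exact worst-case constant.

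\section{System Model}

There are $K\ge2$ nodes, indexed by $[K]=\{1,\dots,K\}$. Node $i$ holds $W_i\in\mathbb{F}_q^L$. The inputs are independent and uniform, and entropy is measured in $q$-ary units. We write $W_U=(W_i)_{i\in U}$, $U^c=[K]\setminus U$ and $S=W_1+\cdots+W_K$.

Every ordered pair $(i,j)$ with $i\ne j$ is a link with integer bandwidth $\beta_{ij}\ge0$. In each of $N$ network uses, node $i$ sends $\beta_{ij}$ symbols to node $j$. They may be any function of $W_i$ and of the messages that node $i$ received in earlier uses. At the end every node must recover $S$ with no error. The rate of the scheme is $L/N$, and $R^*$ is the supremum of the rates of all schemes on the network $\mathcal{N}(\vec\beta)$.

A link $(i,j)$, or a message on it, \emph{leaves} $U$ if $i\in U$ and $j\notin U$. It \emph{enters} $U$ if it leaves $U^c$. The cut-set bound $\Ru$ is the least total bandwidth leaving a nonempty proper subset of $[K]$.

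A \emph{MAC tree} is a spanning tree directed towards its root, and a \emph{BC tree} is a spanning tree directed away from its root. A \emph{rooted MAC-BC network} is a MAC tree together with a BC tree having the same root. Let $\vec\beta^{\,z}$ be the sum of the two incidence vectors of the $z$-th such pair, and put
\begin{equation}\label{eq:lp}
\Rl=\max\Big\{\sum_z\lambda_z:\ \sum_z\lambda_z\vec\beta^{\,z}\le\vec\beta,\ \ \lambda_z\ge0\Big\}.
\end{equation}
Theorems 1 and 2 of \cite{ZS} state that $\Rl\le R^*\le\Ru$.

\section{Results}

\subsection{Linear Programming Upper Bound}

The next theorem turns the linear program (\ref{eq:lp}) into a converse.

\begin{theorem}\label{thm:upper}
For every network $\mathcal{N}(\vec\beta)$ and every finite field,
\[
R^*\le\tfrac32\,\Rl .
\]
\end{theorem}

{\it Remark: The separation problem for the dual of (\ref{eq:lp}) is solved by computing minimum cost MAC and BC trees for each root. Hence $\Rl$ can be computed in polynomial time \cite{Ed67,GLS}, and Theorem \ref{thm:upper} gives a polynomial time approximation of $R^*$ within a factor of $3/2$.}

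The proof is a charging argument. Duality supplies link costs $c_{ij}$ and $J$ cuts, which we sort into at most $D$ levels. Each cut charges the messages on or near its boundary about $2L$ in total. The shortfall, which reflects that no root is fixed in advance, is at most $2L$ per level. On the other hand, no symbol on link $(i,j)$ is charged more than $3c_{ij}$. We prepare the cuts, then the entropy inequalities, and then define the charges.

\subsubsection{Cuts and Levels}

A list of sets is \emph{laminar} if any two of them are disjoint or nested. Repetitions are allowed. The following lemma is a form of the duality of Edmonds and Fulkerson \cite{Ed67,Fu}. We include the proof because one list has to serve all roots.

\begin{lemma}\label{lem:dual}
There are integers $c_{ij}\ge0$ and two laminar lists of nonempty proper subsets of $[K]$, called the \emph{out-sets} and the \emph{in-sets}, with the following properties. Link $(i,j)$ leaves at most $c_{ij}$ out-sets and enters at most $c_{ij}$ in-sets. If $J$ is the total number of entries in the two lists and $D$ is the largest number of entries containing one node, then $J>D$ and
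\begin{equation}\label{eq:dual}
\sum_{i\ne j}c_{ij}\beta_{ij}\le(J-D)\,\Rl .
\end{equation}
\end{lemma}

{\it Proof:} Scale a rational optimal solution of the dual of (\ref{eq:lp}). This gives integer costs $c_{ij}\ge0$ and $\tau>0$ such that $\sum c_{ij}\beta_{ij}=\tau\Rl$ and every rooted MAC-BC network costs at least $\tau$.

We claim that for any nonnegative integer costs there is a laminar list of nonempty proper sets such that link $(i,j)$ enters at most $c_{ij}$ of them and, for every $r$, some BC tree rooted at $r$ costs at most the number of sets avoiding $r$. Use induction on the number of nodes, with the empty list for one node. For each node $v$, let $d_v$ be the least cost of a link into $v$. List $d_v$ copies of $\{v\}$ and subtract $d_v$ from the cost of every link into $v$. Now there is a directed cycle of cost zero. Contract it, keep the cheapest of any parallel links, and append the preimages of the sets given by induction. The list is laminar and respects the costs. Given $r$, lift the BC tree rooted at the image of $r$. Add all links of the cycle except the one into the node where the tree enters the cycle, or into $r$ if $r$ is on the cycle. The resulting BC tree has original cost $\sum_{v\ne r}d_v$ plus the cost of the contracted tree. This proves the claim.

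The claim gives the in-sets and, after reversing all links, the out-sets. Taking a node $r$ contained in $D$ entries yields $\tau\le J-D$. \hfill\qed

\medskip
We call the $J$ entries \emph{members}. Number them in order of nonincreasing size, and say that $C$ is \emph{above} $C'$ if $C\supseteq C'$ and $C$ comes earlier.

\begin{definition}[Level, Cell and Core]
The \emph{level} of a member $C$ is the largest number of members in a chain, each above the next, that ends at $C$. A \emph{cell} is a nonempty intersection of an out-set and an in-set of the same level. The \emph{core} of a member is the set of its nodes that lie in no other member of its level. A member is \emph{covered} if its core is empty.
\end{definition}

The members of a chain share a node, so all levels lie in $[D]$. We will use two further facts.
\begin{enumerate}
\item[(L1)] No member contains another member of the same level. Hence the out-sets of one level are disjoint, so are the in-sets, and a covered member has at least two cells.
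\item[(L2)] A member $C$ of level greater than $\ell$ lies in a level-$\ell$ member of its own type, or in the core of a level-$\ell$ member of the other type.
\end{enumerate}
Fact (L1) is immediate. For (L2), a longest chain ending at $C$ contains a member $C'\supseteq C$ of level $\ell$. If $C$ meets a level-$\ell$ member of its own type, then it lies in that member by laminarity. Otherwise $C'$ has the other type and $C$ lies in its core.

Next we \emph{mark} exactly one cell of each covered out-set, and no other cells, so that every covered in-set keeps an unmarked cell. To do so, view the cells of one level as the edges of a bipartite graph on its members. Orient this graph so that in-degree and out-degree differ by at most one at every vertex (join the vertices of odd degree to a new vertex and follow Euler tours). By (L1), every covered member has an outgoing edge. Each covered out-set marks one of its outgoing edges. The outgoing edges of in-sets stay unmarked.

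\begin{definition}[Versions]
For an out-set $A$ and an in-set $B$, let
\begin{align*}
A^+&=\text{core and unmarked cells of }A, & B^+&=\text{core and marked cells of }B,\\
A^-&=\text{core and marked cells of }A, & B^-&=\text{core and unmarked cells of }B,
\end{align*}
where each right side denotes a union. An in-set $B$ is \emph{split} if $B^+=\emptyset$. For a split $B$ we fix one of its cells. The links between that cell and the rest of $B$, in either direction, are the \emph{split links} of $B$.
\end{definition}

For a fixed level and sign, the versions are pairwise disjoint. All versions are nonempty, except $B^+$ for split $B$. If $A$ is not covered, then $A^+=A$ and $A^-$ is its core. If $B$ is split, then $B^-=B$, and the two ends of a split link lie in different out-sets of the level of $B$.

\subsubsection{Entropy Inequalities}

Fix a scheme. Number its messages $X_1,\dots,X_T$ in order of network use, breaking ties arbitrarily. Message $t$ goes from $x_t$ to $y_t$ and has $b_t=\beta_{x_ty_t}$ symbols.

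\begin{definition}[Observer]
A \emph{pattern} $\cH$ is a family of disjoint proper subsets of $[K]$, called its \emph{parts}; empty sets are discarded. The \emph{observation} $O_\cH(t)$ consists of the inputs of the nodes that lie in no part, and of all messages $X_s$ with $s<t$ that do not have both ends in one part. Put
\[
p_\cH(t)=H(X_t\mid O_\cH(t),S),\qquad
\mu_\cH(t)=H(S\mid O_\cH(t))-H(S\mid O_\cH(t+1)),
\]
and $\mu_\cH[U]=\sum_{t:\,x_t\in U}\mu_\cH(t)$. A pattern $\cH'$ \emph{refines} $\cH$ if every part of $\cH'$ lies in a part of $\cH$.
\end{definition}

Clearly $0\le p_\cH(t)\le b_t$ and $\mu_\cH(t)\ge0$. For nonempty proper $U$, the pattern $\{U^c\}$ observes exactly what the nodes of $U$ know, and we abbreviate $\phi_U=p_{\{U^c\}}$.

\begin{lemma}\label{lem:obs}
The following hold.
\begin{enumerate}
\item[(a)] If $\cH'$ refines $\cH$, then $p_{\cH'}\le p_\cH$. In particular, $p_\cH\le\phi_U$ if no part of $\cH$ meets $U$.
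\item[(b)] $\mu_\cH(t)=0$ unless $t$ leaves a part of $\cH$, and $p_\cH(t)=0$ if $x_t$ lies in no part.
\item[(c)] If $\cH'$ refines $\cH$ and $t$ leaves a part common to both, then
\[
p_\cH(t)-p_{\cH'}(t)=\mu_{\cH'}(t)-\mu_\cH(t)\ge0 .
\]
\item[(d)] $\sum_t\mu_\cH(t)$ equals $L$ if $\cH$ has a part, and $0$ otherwise.
\item[(e)] For every part $P$ of $\cH$ and every nonempty proper set $U$,
\[
\sum_{t\text{ leaves }P}p_\cH(t)\ge L-\mu_\cH[P],\qquad
\sum_{t\text{ enters }U}\big(b_t-\phi_U(t)\big)\ge L .
\]
\end{enumerate}
\end{lemma}

{\it Proof:} A finer pattern observes more, which gives (a). A message from a node in no part is a function of $O_\cH(t)$, and a message inside a part is not observed. This gives (b).

By induction on time, every message sent up to time $t$ from a part $P$ is a function of $(W_P,O_\cH(t))$. Revealing such a function keeps the variables $W_P$, $P\in\cH$, conditionally independent. So they are independent given $O_\cH(t)$, for every $t$. Moreover, $(O_\cH(t),W_{P^c})$ and $O_{\{P\}}(t)$ determine each other. Hence, if $t$ leaves $P$,
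\begin{equation}\label{eq:h}
p_\cH(t)+\mu_\cH(t)=H(X_t\mid O_\cH(t))=H(X_t\mid O_{\{P\}}(t))\triangleq h_P(t).
\end{equation}
The right side does not depend on the other parts, so (c) follows from (a).

If $\cH$ has a part, then $H(S\mid O_\cH(1))=L$. Let $O=O_\cH(T+1)$. For each part $P$, some node outside $P$ recovers $S$, so $\sum_{i\in P}W_i$ is a function of $(O,W_{P^c})$. It is also independent of $W_{P^c}$ given $O$, so it is a function of $O$. Thus $O$ determines $S$, which gives (d).

Finally, (b), (d) and (\ref{eq:h}) for the pattern $\{P\}$ give
\begin{equation}\label{eq:hsum}
\sum_{t\text{ leaves }P}h_P(t)=L+\sum_{t\text{ leaves }P}p_{\{P\}}(t).
\end{equation}
The first inequality in (e) follows from (\ref{eq:h}) and $p_{\{P\}}\ge0$. For the second, take $P=U^c$ and use $h_P(t)\le b_t$. \hfill\qed

\medskip
A split in-set has only one nonempty version. The next lemma supplies its second unit of $L$.

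\begin{lemma}\label{lem:split}
Let a proper set $U$ be the disjoint union of nonempty sets $U_1,U_2$, and let $M$ be the set of messages between $U_1$ and $U_2$. If no message in $M$ has both ends in one part of $\cH$, then
\[
\sum_{t\text{ enters }U}\big(b_t-\phi_U(t)\big)+\sum_{t\in M}\big(b_t-p_\cH(t)\big)\ge2L .
\]
\end{lemma}

{\it Proof:} Let $\Omega_i=O_{\{U_i^c\}}(T+1)$. It is a function of $W_{U_i}$ and the messages entering $U_i$. Each $\Omega_i$ determines $S$ and $X_M=(X_t)_{t\in M}$, so $I(\Omega_1;\Omega_2)\ge L+H(X_M\mid S)$. Therefore
\[
\sum_{t\text{ enters }U}b_t+\sum_{t\in M}b_t
\ \ge\ H(\Omega_1)+H(\Omega_2)-H(W_U)
\ \ge\ H(\Omega_1,\Omega_2\mid W_U)+L+H(X_M\mid S).
\]
The pair $(\Omega_1,\Omega_2)$ is the final observation of $\{U^c\}$. By the chain rule and (\ref{eq:hsum}), the first term on the right equals $L+\sum_{t\text{ enters }U}\phi_U(t)$. The last term is at least $\sum_{t\in M}p_\cH(t)$, because $O_\cH(t)$ contains all earlier messages of $M$. \hfill\qed

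\subsubsection{Charges}

Call a message \emph{out-exposed} at level $\ell$ if it leaves an out-set of level $\ell$ and neither of its ends lies in an in-set of level $\ell$. Call it \emph{in-exposed} at level $\ell$ if it enters an in-set of level $\ell$ and neither of its ends lies in an out-set of level $\ell$. It cannot be both at the same level.

\begin{lemma}\label{lem:charge}
There are real numbers $f_\ell^\sigma(t)$ and $g_\ell^\sigma(t)$, for $\ell\in[D]$, $\sigma\in\{+,-\}$ and $t\in[T]$, with the following properties.
\begin{enumerate}
\item[(i)] $f_\ell^\sigma(t)=0$ unless $t$ leaves $A^\sigma$ for an out-set $A$ of level $\ell$. Also $g_\ell^\sigma(t)=0$ unless, for an in-set $B$ of level $\ell$, either $t$ enters $B^\sigma$, or $\sigma=+$ and $t$ uses a split link of $B$.
\item[(ii)] Each of $f_\ell^\sigma(t)$, $g_\ell^\sigma(t)$ and $f_\ell^\sigma(t)+g_\ell^\sigma(t)$ is at most $b_t$.
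\item[(iii)] If $t$ is out-exposed at level $\ell$ and in-exposed at level $\ell'$, then $f_\ell^\sigma(t)+g_{\ell'}^\sigma(t)\le b_t$ for some $\sigma$.
\item[(iv)] If level $\ell$ has $J_\ell$ members, then $\sum_t\sum_\sigma\big(f_\ell^\sigma(t)+g_\ell^\sigma(t)\big)\ge(2J_\ell-2)L$.
\end{enumerate}
\end{lemma}

{\it Proof:} We define each charge where (i) allows it to be nonzero, and set it to zero elsewhere. In (iii), the plus sign will handle $\ell'<\ell$ and the minus sign will handle $\ell<\ell'$.

\medskip
{\it Step 1: the plus charges.} Let $\cH_\ell$ consist of the inclusion-maximal sets among the out-sets of level at least $\ell$. This pattern becomes finer as $\ell$ grows. By (L2), its parts are the out-sets of level $\ell$ and some sets that lie in cores of in-sets of level $\ell$.

Let $B$ be an in-set of level $\ell$ that is not split. Let $\cA_B$ be the family of level-$\ell$ out-sets whose marked cell lies in $B$. Let $\Gamma_B$ be the union of these out-sets and the core of $B$, so that $B^+\subseteq\Gamma_B$. The sets $\Gamma_B$ and the uncovered out-sets of level $\ell$ are pairwise disjoint. Each part of $\cH_\ell$ lies inside $\Gamma_B$ or is disjoint from it. Define
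\[
\cH_B=\{P\in\cH_\ell:P\cap\Gamma_B=\emptyset\}\cup\{A^+:A\in\cA_B\}.
\]
This pattern refines $\cH_\ell$, and none of its parts meets $B^+$. Put
\[
\rho_\ell(t)=\begin{cases}p_{\cH_B}(t)&\text{if }x_t,y_t\in\Gamma_B\text{ for some such }B,\\ p_{\cH_\ell}(t)&\text{otherwise,}\end{cases}
\qquad f_\ell^+(t)=\rho_\ell(t),\qquad g_\ell^+(t)=b_t-\rho_\ell(t).
\]
Since $0\le\rho_\ell(t)\le p_{\cH_\ell}(t)\le b_t$, property (ii) holds for $\sigma=+$.

Suppose that $t$ is out-exposed at $\ell$ and in-exposed at $\ell'<\ell$, where it enters $B$. Then $y_t$ lies in the core of $B$, and $x_t\notin\Gamma_B$. Hence
$\rho_{\ell'}(t)=p_{\cH_{\ell'}}(t)\ge p_{\cH_\ell}(t)\ge\rho_\ell(t)$, which proves (iii) in this case.

We now add up the charges using Lemma \ref{lem:obs}(e). For an uncovered out-set $A$, the charges $f_\ell^+$ on messages leaving $A^+=A$ total at least $L-\mu_{\cH_\ell}[A]$. For $A\in\cA_B$, we have $\rho_\ell\ge p_{\cH_B}$ on messages leaving $A^+$, so these charges total at least $L-\mu_{\cH_B}[A^+]$.

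A node outside $\Gamma_B$ lies in a part common to $\cH_B$ and $\cH_\ell$, or in no part of either. By Lemma \ref{lem:obs}(b) and (c), $\mu_{\cH_B}(t)\ge\mu_{\cH_\ell}(t)$ whenever $x_t\notin\Gamma_B$. Together with Lemma \ref{lem:obs}(a), the same facts show that a message entering $B^+$ satisfies
\[
\rho_\ell(t)\le\phi_{B^+}(t)+\mathbf{1}\{x_t\notin\Gamma_B\}\big(\mu_{\cH_B}(t)-\mu_{\cH_\ell}(t)\big).
\]
So the charges $g_\ell^+$ on these messages total at least $L-\mu_{\cH_B}[\Gamma_B^c]+\mu_{\cH_\ell}[\Gamma_B^c]$. Thus $B$ and the members of $\cA_B$ together fall short of $L$ each by at most
\[
\sum_t\mu_{\cH_B}(t)-\mu_{\cH_\ell}[\Gamma_B^c]\ \le\ \sum_t\mu_{\cH_\ell}(t)-\mu_{\cH_\ell}[\Gamma_B^c]\ =\ \mu_{\cH_\ell}[\Gamma_B],
\]
where we used Lemma \ref{lem:obs}(d). By disjointness, all shortfalls add up to at most $L$. Let level $\ell$ have $s_\ell$ split in-sets, and let $M_B$ be the set of messages on the split links of $B$. We have shown that
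\begin{equation}\label{eq:plus}
\sum_t\big(f_\ell^+(t)+g_\ell^+(t)\big)\ge(J_\ell-s_\ell-1)L+\sum_{B\text{ split}}\ \sum_{t\in M_B}\big(b_t-p_{\cH_\ell}(t)\big),
\end{equation}
where $B$ ranges over level $\ell$.

\medskip
{\it Step 2: a tree of observers.} Fix $\ell$. Form a rooted tree whose vertices are the out-sets of level at most $\ell$ and the root $[K]$. The parent of $A$ is the lowest out-set above $A$, or the root if there is none. Two vertices are disjoint sets unless one is an ancestor of the other. Call the root and the out-sets of level less than $\ell$ \emph{inner}; every parent is inner. For an out-set $A$ in the tree and an inner vertex $V$, define
\begin{align*}
A\langle\ell\rangle&=A\setminus\bigcup\{B^-:B\text{ is an in-set of level }\ell,\ B\not\subseteq A\},\\
\cE_A^\ell&=\{A\langle\ell\rangle,\,A^c\},\qquad
\cS_V=\{A\langle\ell\rangle:A\text{ is a child of }V\}\cup\{V^c\}.
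\end{align*}
Label the tree edge between $A$ and its parent by $\cE_A^\ell$. If $A\subseteq A'$, then $A\langle\ell\rangle\subseteq A'\langle\ell\rangle$. It follows that $\cS_V$ refines the label of every tree edge at $V$. If $A$ has level $\ell$, then $A\langle\ell\rangle=A^-$ by (L1). Put
\[
\delta_V(t)=\begin{cases}
\mu_{\cS_V}(t)-\mu_{\cE_A^\ell}(t)&\text{if }x_t\in A\langle\ell\rangle\text{ for a child }A\text{ of }V,\\
\mu_{\cS_V}(t)-\mu_{\cE_V^\ell}(t)&\text{if }x_t\notin V,\\
0&\text{otherwise,}
\end{cases}
\qquad \Delta_\ell(t)=\sum_{V\text{ inner}}\delta_V(t).
\]
By Lemma \ref{lem:obs}(b) and (c), $\delta_V(t)\ge0$. Let $w([K])=L$ and, for an out-set $A$, let
\[
w(A)=\mu_{\cE_A^\ell}\big[A\langle\ell\rangle\big]=L-\mu_{\cE_A^\ell}[A^c].
\]
Lemma \ref{lem:obs}(d) gives $\sum_t\delta_V(t)\le w(V)-\sum_{A\text{ child of }V}w(A)$. Summing over the inner vertices, we obtain
\begin{equation}\label{eq:tele}
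\sum_t\Delta_\ell(t)+\sum_{A\text{ of level }\ell}w(A)\le L .
\end{equation}

Let $A$ be an out-set in the tree and let $B\not\subseteq A$ be an in-set of level $\ell$. We claim that
\begin{equation}\label{eq:path}
p_{\cE_A^\ell}(t)\le\phi_{B^-}(t)+\Delta_\ell(t)\qquad\text{whenever }x_t\in A\langle\ell\rangle\text{ and }y_t\in B^-.
\end{equation}
Let $V^*$ be the lowest vertex containing $B$. It is inner by (L1), and it is not in the subtree of $A$. So the tree path from $A$ to $V^*$ starts with the edge labelled $\cE_A^\ell$, and all its vertices after $A$ are inner. Suppose that the path reaches $V$ by an edge labelled $\cE$.
\begin{itemize}
\item If it arrives from a child $A'$, then $A\subseteq A'$ and $B\not\subseteq A'$. Hence $t$ leaves $A'\langle\ell\rangle$.
\item If it arrives from the parent, then $V$ is disjoint from $A$ and contains $B$. Hence $t$ leaves $V^c$.
\end{itemize}
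In both cases $t$ leaves a part common to $\cE$ and $\cS_V$, so $p_\cE(t)=p_{\cS_V}(t)+\delta_V(t)$ by Lemma \ref{lem:obs}(c). If the path continues by an edge labelled $\cE'$, then $p_{\cS_V}(t)\le p_{\cE'}(t)$. At the end, no part of $\cS_{V^*}$ meets $B^-$, so $p_{\cS_{V^*}}(t)\le\phi_{B^-}(t)$. Chaining these relations proves (\ref{eq:path}).

\medskip
{\it Step 3: the minus charges.} For an out-set $A$ and an in-set $B$ of level $\ell$, put
\[
f_\ell^-(t)=p_{\cE_A^\ell}(t)\ \text{ if $t$ leaves }A^-,\qquad
g_\ell^-(t)=b_t-\phi_{B^-}(t)-\Delta_\ell(t)\ \text{ if $t$ enters }B^-.
\]
Each is at most $b_t$, and so is their sum by (\ref{eq:path}). This completes (ii).

Suppose that $t$ is out-exposed at $\ell$, where it leaves $A$, and in-exposed at $\ell'>\ell$, where it enters $B$. Then $x_t$ lies in the core of $A$, which equals $A^-$. Also $t$ enters $B^-$, and $B\not\subseteq A$ because $y_t\notin A$. By (L2), an in-set of level $\ell'$ that meets the core of $A$ lies inside $A$. Hence $A^-\subseteq A\langle\ell'\rangle$, so $\cE_A^\ell$ refines $\cE_A^{\ell'}$. Applying (\ref{eq:path}) at level $\ell'$ gives
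\[
f_\ell^-(t)\le p_{\cE_A^{\ell'}}(t)\le\phi_{B^-}(t)+\Delta_{\ell'}(t)=b_t-g_{\ell'}^-(t).
\]
This completes (iii).

By Lemma \ref{lem:obs}(e), the charges $f_\ell^-$ on messages leaving $A^-$ total at least $L-w(A)$. Apply the second inequality of Lemma \ref{lem:obs}(e) to $B^-$ for each in-set that is not split. With (\ref{eq:tele}) we obtain
\begin{equation}\label{eq:minus}
\sum_t\big(f_\ell^-(t)+g_\ell^-(t)\big)\ge(J_\ell-s_\ell-1)L+\sum_{B\text{ split}}\ \sum_{t\text{ enters }B}\big(b_t-\phi_B(t)\big).
\end{equation}
Add (\ref{eq:plus}) and (\ref{eq:minus}). By Lemma \ref{lem:split} with $\cH=\cH_\ell$, the two sums belonging to a split in-set total at least $2L$. This proves (iv). \hfill\qed

\medskip
{\it Proof of Theorem \ref{thm:upper}:} Fix a message $t$ on link $(x,y)$. We show that its total charge is at most $3c_{xy}b_t$. Each level falls into one of the following cases, in which all members are of that level. We use (i) and (ii) of Lemma \ref{lem:charge}.
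\begin{enumerate}
\item[0.] {\it The link leaves no out-set and enters no in-set.} It is not a split link. If it left $A^\sigma$, then $y$ would lie in a cell $A\cap B$ outside $A^\sigma$, and $x$ would lie in the same cell, a contradiction. Likewise, if it entered $B^\sigma$, then $x$, and hence $y$, would lie in a cell of $B$ outside $B^\sigma$. So the charge is $0$.
\item[1.] {\it It leaves an out-set and enters an in-set.} The charge is at most $2b_t$.
\item[2.] {\it It leaves an out-set, enters no in-set, and is not out-exposed.} Then $x$ lies in a cell $A\cap B$. Choose $\sigma$ so that this cell lies in $B^\sigma$. The link leaves no $\sigma$-version of an out-set and enters no $\sigma$-version of an in-set. If $\sigma=+$, then $B$ is not split. So both charges of sign $\sigma$ vanish, and the charge is at most $b_t$.
\item[3.] {\it It enters an in-set, leaves no out-set, and is not in-exposed.} Then it is not a split link, and $y$ lies in a cell $A\cap B$. Choose $\sigma$ so that this cell lies in $A^\sigma$. Again both charges of sign $\sigma$ vanish, and the charge is at most $b_t$.
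\item[4.] {\it It is out-exposed.} The charge is $f_\ell^+(t)+f_\ell^-(t)\le2b_t$.
\item[5.] {\it It is in-exposed.} The charge is $g_\ell^+(t)+g_\ell^-(t)\le2b_t$.
\end{enumerate}
Let $n_k$ be the number of levels in case $k$. Form $\min(n_4,n_5)$ disjoint pairs, each with one level in case 4 and one in case 5. By (ii) and (iii), each pair contributes at most $3b_t$. The total charge is therefore at most
\[
\big[(n_1+n_2+n_4)+(n_1+n_3+n_5)+\max(n_4,n_5)\big]\,b_t .
\]
The first term counts the out-sets that the link leaves, and the second counts the in-sets that it enters. By Lemma \ref{lem:dual}, each of the three terms is at most $c_{xy}$.

Now sum over all messages, and use (iv) and (\ref{eq:dual}):
\[
2(J-D)L\ \le\ 3N\sum_{i\ne j}c_{ij}\beta_{ij}\ \le\ 3N(J-D)\,\Rl .
\]
Since $J>D$, we conclude that $L/N\le\frac32\Rl$. \hfill\qed

\subsection{A Class of Networks where $R^*>1.429\,\Rl$}

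We turn to the question of how far the constant in Theorem \ref{thm:upper} could be lowered.

\begin{theorem}\label{thm:lower}
There are networks $\mathcal{N}_m$, $m\ge2$, such that over every finite field
\[
R^*\ge312\,m,\qquad \Rl\le\tfrac{873}{4}\,m+O(1).
\]
Hence $\liminf_{m\to\infty}R^*/\Rl\ge416/291>1.429$. The lower bound on $R^*$ is obtained by linear schemes.
\end{theorem}

The networks have \emph{wide} links, whose bandwidth is large enough for all the traffic we put on them, and \emph{narrow} links, whose bandwidth we count. We first describe a building block.

\subsubsection{Grids}

A \emph{grid} of side $k$ has nodes $(a,b)$ with $0\le a,b\le k$. There is a wide link from $(a,b)$ to every other node $(a',b')$ with $a'\le a$ and $b'\le b$. The node $(k,0)$ is the \emph{hub}. The grid has rows $i=1,2,\dots$ with integer offsets $0\le z_i\le k-i$ and columns $j=1,2,\dots$ with integer offsets $0\le z'_j\le k-j$. Row $i$ \emph{crosses} column $j$ if
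\begin{equation}\label{eq:cross}
i+j\le k-\max(z_i,z_j').
\end{equation}
A \emph{step} is a link that increases one or both coordinates by $1$.

\begin{lemma}\label{lem:grid}
Suppose that node $(z_i,0)$ holds a symbol $P_i$ for each row $i$, and the hub holds a symbol $Q_j$ for each column $j$. A linear scheme delivers every $P_i$ to the hub and every $Q_j$ to $(k,k-z_j')$, using wide links and
\[
\sum_i(k-z_i)+\sum_j(k-z_j')-(\text{number of crossings})
\]
transmissions of one symbol over a step.
\end{lemma}

{\it Proof:} Route row $i$ diagonally from $(z_i,0)$ to $(z_i+i,i)$ and then horizontally to $(k,i)$. Send $Q_j$ by a wide link to $(k-j,0)$. Route it vertically to $(k-j,k-z_j'-j)$ and then diagonally to $(k,k-z_j')$. These routes have $k-z_i$ and $k-z_j'$ steps.

Suppose that row $i$ crosses column $j$, and put $a=k-j$. By (\ref{eq:cross}), the row uses the step $(a,i)\to(a+1,i)$ and the column uses the step $(a,i-1)\to(a,i)$. We replace these two transmissions by one. Node $(a,i)$ passes the current row value $Y$ to $(a,i-1)$ over a wide link. That node sends $Y+Q_j$ over the diagonal step to $(a+1,i)$. The receiver takes $Y+Q_j$ as the new row value and also returns it over a wide link to $(a,i)$, which subtracts $Y$ and obtains $Q_j$.

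Processing the crossings in increasing order of $i-j$ respects causality. Row $i$ arrives at $(k,i)$ with the value $P_i$ plus a sum of column symbols. It goes to the hub over a wide link, and the hub subtracts the column symbols. \hfill\qed

\medskip
A grid of \emph{width} $d$ runs this scheme on vectors of $d$ symbols. Each of the counted transmissions is given its own $d$ units of narrow bandwidth.

\subsubsection{Overlapping Grids of Two Sizes}

In a grid without offsets, a row with small index may travel a long way before its first crossing. We hand that stretch to a smaller grid, where it can be shared with other columns. Columns are treated in the same way.

\medskip
{\it Proof of Theorem \ref{thm:lower}:} Take a rooted tree with root $o$ and a path of $50m$ edges from $o$ to a vertex $v$. Attach paths $\Pi_1,\Pi_2$ from $v$ to leaves $l_1,l_2$ and a path $\Pi_3$ from $o$ to a leaf $l_3$, each with $10m$ edges. The tree has $80m$ edges. Let $\Pi_0$ be the path from $o$ to $l_1$, which has $60m$ edges.

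The nodes of a \emph{module} are the ordered pairs of tree vertices that lie in at least one of the five products in the table below. There is a wide link from $(u_1,u_2)$ to another node $(u_1',u_2')$ whenever $u_1'$ is a descendant of $u_1$ and $u_2'$ is an ancestor of $u_2$, equality allowed. Each product $\Pi\times\Pi'$ is then a grid, where $a$ is the distance from the bottom of $\Pi$ and $b$ is the distance from the top of $\Pi'$.

\begin{center}
\begin{tabular}{cccccccc}
\toprule
Grid & Nodes & Corner $(0,0)$ & Hub & Corner $(k,k)$ & Rows & Columns & Width\\
\midrule
$G_1$ & $\Pi_2\times\Pi_3$ & $(l_2,o)$ & $(v,o)$ & $(v,l_3)$ & $8m$ & $6m$ & $39$\\
$G_2$ & $\Pi_1\times\Pi_3$ & $(l_1,o)$ & $(v,o)$ & $(v,l_3)$ & $8m$ & $6m$ & $13$\\
$G_3$ & $\Pi_0\times\Pi_0$ & $(l_1,o)$ & $(o,o)$ & $(o,l_1)$ & $39m$ & $39m$ & $8$\\
$G_4$ & $\Pi_3\times\Pi_1$ & $(l_3,v)$ & $(o,v)$ & $(o,l_1)$ & $6m$ & $8m$ & $13$\\
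$G_5$ & $\Pi_3\times\Pi_2$ & $(l_3,v)$ & $(o,v)$ & $(o,l_2)$ & $6m$ & $8m$ & $39$\\
\bottomrule
\end{tabular}
\end{center}

In $G_3$, the first $13m$ rows and the first $13m$ columns have offset $10m$. These rows start at $(v,o)$ and these columns end at $(o,v)$. All other offsets are $0$. The narrow links are those given by Lemma \ref{lem:grid}, with bandwidths added when links coincide. The network $\mathcal{N}_m$ consists of $m$ modules that share only the node $(o,o)$.

\medskip
{\it The scheme.} Consider one block of $312m$ sum instances. Every node other than $(o,o)$ passes its input to the corner $(0,0)$ of one grid containing it, and each corner adds up what it collects. In each module, Reduce continues as follows.
\begin{enumerate}
\item The rows of $G_1$ carry the sum at $(l_2,o)$ to $(v,o)$. A wide link takes it to $(l_1,o)$, where it is added to the sum collected there.
\item Of the resulting $312m$ symbols, $104m$ pass through the rows of $G_2$ and then the offset rows of $G_3$. The other $208m$ pass through the remaining rows of $G_3$. All of them reach $(o,o)$.
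\item The rows of $G_4$ and $G_5$ carry the $78m+234m$ symbols of the sum at $(l_3,v)$ to $(o,v)$. A wide link takes them to $(o,o)$.
\end{enumerate}
Node $(o,o)$ now computes the sum of all inputs, and Broadcast follows.
\begin{enumerate}
\item[4.] A wide link takes the sum to $(v,o)$. The columns of $G_1$ and $G_2$ deliver its $234m+78m$ symbols to $(v,l_3)$.
\item[5.] The columns of $G_3$ deliver $208m$ symbols to $(o,l_1)$ and the other $104m$ to $(o,v)$. The columns of $G_4$ take the latter to $(o,l_1)$.
\item[6.] A wide link takes the whole sum from $(o,l_1)$ to $(o,v)$. The columns of $G_5$ deliver it to $(o,l_2)$.
\end{enumerate}
Finally, the corners $(k,k)$ pass the sum to all other nodes over wide links.

One block uses the rows of each grid once and its columns once. Lemma \ref{lem:grid} allows the row symbols and the column symbols of a run to come from different blocks. So we start a new block at each network use, give each stage a fixed and sufficiently long delay, and fill unused rows and columns with zeros. Each grid then starts one run per network use, which its narrow links support. In this way $n$ blocks finish in $n$ network uses plus a delay independent of $n$. Hence $R^*\ge312m$.

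\medskip
{\it The narrow bandwidth.} Up to $O(m)$, the number of crossings in a grid is the area of the region (\ref{eq:cross}). In a small grid this area is $(8\cdot6-4^2/2)m^2=40m^2$. The routes have $140m^2$ steps, so there are $100m^2+O(m)$ transmissions.

In $G_3$ the region is a square of side $39m$ with three disjoint right triangles removed. One is given by $i+j>60m$ and has legs $18m$. The other two are given by $\min(i,j)\le13m$ and $i+j>50m$, and have legs $2m$. The area is $(1521-162-4)m^2=1355m^2$. The routes have $2(39\cdot60-13\cdot10)m^2=4420m^2$ steps, so there are $3065m^2+O(m)$ transmissions. The total narrow bandwidth of a module is therefore
\[
\big(8\cdot3065+2\,(13+39)\cdot100\big)m^2+O(m)=34920\,m^2+O(m).
\]

\medskip
{\it The bound on $\Rl$.} For a tree edge $e$, let $A_e$ be the set of nodes of a module whose first coordinate is below $e$, and let $B_e$ be the set whose second coordinate is below $e$. These sets are nonempty and avoid $(o,o)$. No wide link leaves an $A_e$ or enters a $B_e$. A narrow link leaves at most one $A_e$ and enters at most one $B_e$.

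Take a rooted MAC-BC network. In at least $m-1$ modules, its root lies in none of these sets. In each such module the MAC tree leaves every $A_e$ and the BC tree enters every $B_e$. So the two trees use narrow links at least $160m(m-1)$ times. Adding the constraints of (\ref{eq:lp}) over all narrow links gives
\[
\Rl\le\frac{m\,\big(34920\,m^2+O(m)\big)}{160\,m\,(m-1)}=\tfrac{873}{4}\,m+O(1).
\]
\hfill\qed

\section{Discussion}

Over every finite field, the two theorems give
\[
1.429<\frac{416}{291}\ \le\ \sup_{\vec\beta:\ \Rl>0}\frac{R^*}{\Rl}\ \le\ \frac32 ,
\]
where the supremum ranges over networks of all sizes. So both bounds of \cite{ZS} can be improved by a constant factor, and tree packing always achieves at least two thirds of the maximum computation rate.

On the converse side, we do not know whether $3/2$ is the right constant. Our proof pairs cuts by their levels in one fixed way, and averaging over several pairings might give more. The proof also uses that every node has an input and demands the sum, so it does not cover networks with relay-only switches.

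On the achievability side, the parameters in Theorem \ref{thm:lower} were chosen for easy counting. The small grids still contain unshared steps, which suggests adding further scales. It remains open how far this can raise the ratio, and whether nonlinear schemes have a larger worst-case gain than linear ones.

\end{document}
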